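# Testing additivity under bounded derivatives – how many observations does the dimension cost?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the sample size needed for inference on the marginal integration measure of additivity $M^2$ grows with the dimension $d$. The partial derivatives of the regression of order $j\le q$ are bounded by $B\Lambda^j$, where $q\ge d$, $\Lambda$ is fixed and $B\ge1$ is subexponential in $d$. The design density is bounded above and below, and the variance function is bounded and unknown.

Suppose that $\rho\le1$ is not exponentially small and that $B/\rho$ grows faster than $\sqrt{d\log d}$, as it does for $B=d$ and fixed $\rho$. Then the critical sample size for testing additivity against $M\ge\rho$ is $\exp\{dH/2+o(d)\}$, where $H$ is the maximal von Neumann entropy in a one-dimensional extremal problem. For $\Lambda=1$ the base $e^{H/2}$ lies between $1.148$ and $1.153$. A U-statistic of residuals with a product kernel attains this exponent.

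For exponentially small distances, and for the estimation of $M^2$, we prove lower bounds for every $q\ge d$. Their exponents are exact if $q/d\to\infty$ and, in the case of estimation, the design is known. In particular, for $\Lambda=1$ and $n\approx b^d$ with $1<b\le1.93$, no estimator of $M^2$ has root-$n$ accuracy uniformly, even for infinitely smooth regressions.

AMS Subject Classification: 62G10, 62C20, 41A63

Keywords and Phrases: Test of additivity, curse of dimensionality, minimax lower bound, quadratic functional, von Neumann entropy

## 1 Introduction

Suppose that $n$ independent observations are taken from the model

$$Y=m(X)+\sigma(X)\varepsilon, \tag{1.1}$$

where $X$ has a density $f$ on $Q=[0,1]^d$, and $\varepsilon$ is centered, has unit variance and is independent of $X$. The functions $m$ and $\sigma$ are unknown. Before fitting an additive model one would like to check the hypothesis

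$$H_0:\ m(x)=C+\sum_{\alpha=1}^d k_\alpha(x_\alpha). \tag{1.2}$$

Dette and von Lieres und Wilkau (2001) analyze four kernel statistics for this purpose [see also Gozalo and Linton (2001)]. Each estimates a weighted version of $M^2=E[(m-P_0m)^2(X)]$, where $P_0$ is the marginal integration projection. Under fixed alternatives each is asymptotically normal at the rate $\sqrt n$. This yields power approximations, and tests of the precise hypotheses

$$M^2>\eta\quad\text{against}\quad M^2\le\eta . \tag{1.3}$$

The dimension does not appear in the rate $\sqrt n$, but the regression is assumed to have $q\ge d$ derivatives. Since the theorems keep $d$ fixed, they leave open how large $n$ must be before any method can deliver such accuracy.

We answer this question on the exponential scale, for a quantitative form of the same smoothness assumption. A one-dimensional extremal problem defines a function $R$, with $R(0)=H$. Under the conditions of Section 3, the critical values of $d^{-1}\log n$ are as follows.

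| Problem | Exponent | Additional conditions |
|---|---|---|
| Testing against $M\ge\rho=e^{-o(d)}$ | $H/2$ | Lower bound: $B/\rho\gg\sqrt{d\log d}$ |
| Testing against $M^2\ge e^{-sd}$ | $s+R(s)/2$ | Upper bound: $q/d\to\infty$ |
| Estimating $M^2$ within $e^{-sd}$ | $\max\{2s,\ s+R(s)/2\}$ | Upper bound: $q/d\to\infty$, $f$ known |

Here $B$ is the bound on $|m|$. All lower bounds already hold for the uniform design, normal errors and $q=\infty$.

For fixed $d$, optimal rates for testing additivity were found by Abramovich, De Feis and Sapatinas (2009), and related composite hypotheses are treated by Comminges and Dalalyan (2013). Signal detection in growing or infinite dimension has been studied for ellipsoids in the Fourier basis [see Ingster and Suslina (2005) or Ingster and Sapatinas (2009)]. There the geometry of the class is part of the assumption. A class defined by pointwise bounds on derivatives has no distinguished basis, and norms which are equivalent for fixed $d$ may differ by factors exponential in $d$.

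For $B=\Lambda=1$ and $q=\infty$ our class is that of Novak and Woźniakowski (2009), who showed that its uniform approximation requires at least $2^{\lfloor d/2\rfloor}$ linear functionals. Their argument extends to randomized methods and, for larger classes, to $L^p$ approximation [see Weimar (2012), Kunsch (2017) and the survey of Krieg and Ullrich (2026)]. These bounds do not identify the base of the exponential, and to our knowledge no exact exponent has been published for this class. For one given tensor product random field, Lifshits and Tulyakova (2006) showed that the entropy of the eigenvalues governs the average-case approximation cost.

Our main step is to show that product fields are least favourable for the whole class. An optimal one-dimensional covariance supplies a basis in which every member of the class can be approximated. Passing to products through the optimality conditions of a Rényi-type functional is a device from coding theory [see Gallager (1965) and Holevo (2000)]. Hiding a random mean in the variance is a familiar device in variance estimation [see Wang, Brown, Cai and Levine (2008)].

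Section 2 introduces the extremal problem and the test statistic. Section 3 states the results and compares them with the normal approximation. The proofs are in the appendix.

## 2 Marginal integration and an extremal problem

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure when applied to real functions. Let $f_{\underline\alpha}$ be the density of the vector $X_{\underline\alpha}$ of all coordinates other than $X_\alpha$. Marginal integration [see Linton and Nielsen (1995)] and the associated measure of additivity are given by

$$P_0m(x)=\sum_{\alpha=1}^d\int m(x_\alpha,t)f_{\underline\alpha}(t)\,dt-(d-1)\int mf,\qquad M^2=M^2(m)=\int(m-P_0m)^2f .$$

The map $P_0$ fixes additive functions, and it is an orthogonal projection if $f\equiv1$. If $f\le1/c$ with $c\le 1$, the triangle inequality gives $\|I-P_0\|\le2d/c$. Hence

$$M(m)\le 2d\,c^{-3/2}\|m-g\|\quad\text{for every additive } g. \tag{2.1}$$

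Fix $\Lambda>0$. For $1\le J\le\infty$ let $\mathcal U_J$ be the set of curves $u$ from $[0,1]$ into a real Hilbert space whose divided differences satisfy

$$\|j!\,u[t_0,\dots,t_j]\|\le\Lambda^j$$

for all integers $0\le j\le J$ and all distinct nodes. By the Hermite–Genocchi formula, $\mathcal U_J$ contains every $C^J$ curve with $\|u^{(j)}(t)\|\le\Lambda^j$ for $j\le J$. For $J=\infty$ the converse also holds, because every divided difference is then Lipschitz in its nodes and extends to coincident nodes. Thus $\mathcal U=\mathcal U_\infty$ consists of the smooth curves with $\|u^{(j)}(t)\|\le\Lambda^j$ for all $j$ and $t$.

Let $C_u$ be the operator on $L^2[0,1]$ with kernel $\langle u(x),u(y)\rangle$. Its eigenvalues $\lambda_1(u)\ge\lambda_2(u)\ge\dots\ge0$ have sum $\int\|u(t)\|^2dt\le1$. For $0<\beta<1$ and $s\ge0$ define

$$Z_J(\beta)=\sup_{u\in\mathcal U_J}\sum_l\lambda_l(u)^\beta,\qquad Z=Z_\infty,\qquad R(s)=\inf_{0<\beta<1}\frac{\beta s+\log Z(\beta)}{1-\beta}. \tag{2.2}$$

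The largest von Neumann entropy of an admissible curve on the unit sphere is

$$H=\sup\Big\{-\sum_l\lambda_l(u)\log\lambda_l(u)\ :\ u\in\mathcal U,\ \|u(t)\|\equiv1\Big\}. \tag{2.3}$$

Both $R$ and $H$ depend only on $\Lambda$.

**Lemma 2.1.**

*(i) If $1/(2\beta)<J\le\infty$, then $1\le Z_J(\beta)<\infty$ and the supremum is attained. Moreover $Z_J(\beta)\downarrow Z(\beta)$ as $J\to\infty$.*

*(ii) The function $R$ is continuous, concave and nondecreasing on $[0,\infty)$, and $R(0)=H>0$. There is a unique $s_*>0$ with $R(s_*)=2s_*$, and $R(s)>2s$ holds exactly for $s<s_*$.*

Take a maximizer in $Z_J(\beta)$, with eigenvalues $\lambda_l$ and eigenfunctions $e_l$. The series $L(x,y)=\sum_l\lambda_l^{\beta/2}e_l(x)e_l(y)$ converges in $L^2([0,1]^2)$. With $n'=\lfloor n/2\rfloor$, our test statistic is

$$T_n=\frac1{n'(n'-1)}\sum_{1\le i\ne j\le n'}\ \prod_{\alpha=1}^dL(X_{i\alpha},X_{j\alpha})\ \hat e_i\hat e_j,\qquad \hat e_i=Y_i-\hat m_0(X_i). \tag{2.4}$$

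Here $\hat m_0$ is an additive fit computed from the remaining observations and specified in Section A.3. The statistic has the form introduced by Zheng (1996), which Dette and von Lieres und Wilkau (2001) denote by $T_{0,n}$. The factor $L$, however, has no bandwidth and does not change with $n$ or $d$.

## 3 Main results and a comparison

All limits refer to $d\to\infty$. The quantities $n,q,B,\rho$ may depend on $d$, while $\Lambda$ and $c\in(0,1]$ are fixed.

(A1) The design density satisfies $c\le f\le1/c$ on $Q$.

(A2) We have $d\le q\le\infty$, $B\ge1$ and $\log B=o(d)$, and $m$ belongs to
$$\mathcal M_q(B)=\{m\in C^q(Q):\ \|D^\nu m\|_\infty\le B\Lambda^{|\nu|}\ \text{ for all multi-indices with } |\nu|\le q\}.$$

(A3) The function $\sigma$ is continuous and $0\le\sigma\le3$.

(A4) The sample size satisfies $d^{-1}\log n\to a\in[0,\infty)$.

A natural choice for additive modelling is $B=d$. It is the smallest bound that admits all sums of $d$ components with $|k_\alpha^{(j)}|\le\Lambda^j$.

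Define the minimax error probabilities

$$\gamma(\rho)=\inf_\varphi\Big\{\sup_{H_0}E\varphi+\sup_{M\ge\rho}E(1-\varphi)\Big\},\qquad \pi(\eta)=\inf_{\hat M^2}\ \sup P(|\hat M^2-M^2|>\eta).$$

The infima run over all tests and all estimators. The suprema run over all models (1.1) satisfying (A1)–(A3). The first result covers alternatives at a fixed or slowly shrinking distance.

**Theorem 3.1.** *Assume (A1)–(A4), $0<\rho\le1$ and $\log\rho=o(d)$.*

*(i) If $a>H/2$, then $\gamma(\rho)\to0$. This is achieved by rejecting for large values of (2.4), with suitable fixed $\beta$ and $J$.*

*(ii) If $a<H/2$ and $B/(\rho\sqrt{d\log d})\to\infty$, then $\gamma(\rho)\to1$.*

The threshold is therefore the same for $q=d$ and for $q=\infty$. The next result gives the cost of exponentially high precision.

**Theorem 3.2.** *Assume (A1)–(A4), fix $s>0$ and let $\eta=\rho^2=e^{-sd}$.*

*(i) If $a<s+R(s)/2$, then $\gamma(\rho)\to1$. If $a>s+R(s)/2$ and $q/d\to\infty$, then $\gamma(\rho)\to0$, again by a test based on (2.4).*

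*(ii) If $a<\max\{2s,s+R(s)/2\}$, then $\liminf\pi(\eta)\ge1/2$. This remains true if only regressions with $M^2\ge c_0$ are admitted, for a constant $c_0=c_0(\Lambda)>0$.*

*(iii) If $a>\max\{2s,s+R(s)/2\}$, $q/d\to\infty$ and $f$ is known, then there is an estimator with $\sup P(|\hat M^2-M^2|>\eta)\to0$.*

*The lower bounds here and in Theorem 3.1 already hold in the submodel with $f\equiv1$, standard normal errors and $m\in\mathcal M_\infty(B)$.*

**Corollary 3.3.** *Assume (A1)–(A4).*

*(i) If $0<a<2s_*$, there is a $\delta>0$ with $\liminf\pi(n^{-1/2+\delta})\ge1/2$.*

*(ii) Let $f$ be known. If $q/d\to\infty$ and $a\ge2s_*$, then for every $\delta>0$ some estimator satisfies $\sup P(|\hat M^2-M^2|>n^{-1/2+\delta})\to0$. For arbitrary $q\ge d$ the same holds if $a\ge3\log Z_2(1/3)$.*

**Remark 3.4.** For the uniform design and unit weight function, the limiting variance of $T_{0,n}$ under a fixed alternative is

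$$4E[\sigma^2\Delta^2]+4\operatorname{Var}(\Delta^2),\qquad \Delta=m-P_0m$$

[see Remark 3.3 of Dette and von Lieres und Wilkau (2001)]. Since $|\Delta|\le2dB$, this variance is at most $e^{o(d)}$. Taken at face value, the normal approximation therefore suggests that $e^{o(d)}$ observations detect an alternative at a fixed distance, and that $e^{2sd+o(d)}$ observations estimate $M^2$ within $e^{-sd}$.

Uniformly over the class, no procedure fulfils the first prediction when $B=d$, and none fulfils the second when $s<s_*$. This does not contradict the limit theorems for fixed $d$. It bounds from below the sample size at which they can become uniformly accurate.

The same obstruction applies to (1.3). Under the conditions of Theorem 3.1(ii), with $\eta=\rho^2$, the proof provides a model with $m\equiv0$ in which every level $\alpha$ test of $M^2>\eta$ rejects with probability at most $\alpha+o(1)$. Approximate additivity then cannot be certified even for a constant regression.

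The constants can be located quite precisely.

**Lemma 3.5.** *For every $\Lambda$ we have $H\ge\log(\Lambda/\pi)$, and $H-\log(\Lambda/\pi)\to0$ as $\Lambda\to\infty$, where $\pi=3.14\ldots$. For $\Lambda=1$,*

$$1.148<e^{H/2}<1.153,\qquad 1.93<e^{2s_*}<2.48 .$$

**Remark 3.6.** Much less than $q\ge d$ is needed in Theorem 3.1. If $B$ and $1/\rho$ are bounded by powers of $d$, the theorem holds whenever $q/\log d\to\infty$. Indeed, the upper bound uses $q$ only through $q\to\infty$ and (A.6) below.

**Remark 3.7.** Three cases are not settled by these results:

- We give no matching lower bound for $B/\rho=O(\sqrt{d\log d})$, which includes fixed $B$ and $\rho$.
- For $s>0$ and $q$ proportional to $d$ we do not identify the exact exponent.
- The matching estimator of $M^2$ uses the design density, although the test does not.

Note also that the lower bounds use the fact that $\sigma$ is unknown.

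## A Proofs

### A.1 Proof of Lemma 2.1

Suppose that all coordinates of a curve $\tilde u$ lie in one $N$-dimensional subspace of $L^2[0,1]$, with orthogonal projection $\Pi$. Ky Fan's principle gives

$$\sum_{l>N}\lambda_l(u)\le\operatorname{tr}\{(I-\Pi)C_u\}\le\int\|u(t)-\tilde u(t)\|^2dt. \tag{A.1}$$

For finite $J$ and $u\in\mathcal U_J$, interpolate $u$ by polynomials of degree less than $J$ on each of $r$ equal subintervals. By Newton's remainder formula the error is at most $(\Lambda/r)^J$. Hence

$$\sum_{l\ge N}\lambda_l(u)\le A_JN^{-2J}\qquad(N\ge1), \tag{A.2}$$

where $A_J$ depends only on $J$ and $\Lambda$.

Let $\mathcal C_J$ be the set of kernels of curves in $\mathcal U_J$. It is convex, as one sees by forming direct sums of curves. Its elements are uniformly bounded and uniformly Lipschitz. A uniform limit of such kernels is positive semidefinite, and hence is the kernel of a curve. That curve lies in $\mathcal U_J$, because each constraint is a linear inequality in finitely many values of the kernel. Thus $\mathcal C_J$ is compact under uniform convergence, and $\bigcap_{J<\infty}\mathcal C_J=\mathcal C_\infty$.

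Each eigenvalue is a continuous function of the kernel. By (A.2) and dominated convergence, $\operatorname{tr}C^\beta$ is continuous on $\mathcal C_J$ if $2J\beta>1$. This proves finiteness and attainment. A convergent subsequence of maximizers shows that $Z_J(\beta)\downarrow Z(\beta)$. A constant unit vector gives $Z_J(\beta)\ge1$, and (i) follows.

As an infimum of nondecreasing affine functions, $R$ is concave, nondecreasing and upper semicontinuous. It is therefore continuous on $[0,\infty)$. If $\sum\lambda_l=1$, Jensen's inequality gives $\log\sum\lambda_l^\beta\ge-(1-\beta)\sum\lambda_l\log\lambda_l$. Hence $R(0)\ge H$.

Conversely, the eigenvalues of a maximizer in $Z(\beta)$ satisfy

$$\log Z(\beta)\le Z(\beta)-1\le\sum_l(\lambda_l^\beta-\lambda_l)\le(1-\beta)\sum_l\lambda_l^\beta\log(1/\lambda_l).$$

Let $\beta\uparrow1$ along a sequence on which the maximizing kernels converge. By (A.2) with $J=2$, dominated convergence applies. The limit has trace $\lim Z(\beta)\ge1$, so its curve lies on the unit sphere, and the last sum converges to its entropy. Hence $R(0)\le H$.

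The circle

$$u(t)=\big(\cos\Lambda(t-\tfrac12),\ \sin\Lambda(t-\tfrac12)\big)\quad\text{has eigenvalues}\quad \tfrac12\Big(1\pm\frac{\sin\Lambda}{\Lambda}\Big), \tag{A.3}$$

so $H>0$. Finally, $R(s)-2s$ is concave and positive at $0$, and it tends to $-\infty$, as the choice $\beta=1/3$ shows. This proves the assertion about $s_*$. □

### A.2 Approximation in the extremal basis

Fix $\beta$ and a finite $J>1/(2\beta)$. Write $z=Z_J(\beta)$, and let $C_*$ be a maximizer, with positive eigenvalues $\lambda_l$ and eigenfunctions $e_l$. Put $w_l=\lambda_l^{\beta-1}$.

**Lemma A.1.** *The $e_l$ form an orthonormal basis of $L^2[0,1]$, and*

$$\sum_lw_l\langle Ce_l,e_l\rangle\le z\qquad\text{for all }C\in\mathcal C_J .$$

*Proof.* For $0<t<1$ let $C_t=(1-t)C_*+tC$. Denote its positive eigenvalues by $\mu_l$ and the corresponding eigenfunctions by $g_l$. Both $C_*$ and $C$ vanish on the null space of $C_t$. Put

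$$a_l=\langle C_*g_l,g_l\rangle,\qquad b_l=\langle Cg_l,g_l\rangle,\qquad z_t=\sum_l\mu_l^\beta\le z.$$

By Jensen's inequality and the concavity of $x^\beta$,

$$z=\sum_l\langle C_*^\beta g_l,g_l\rangle\le\sum_la_l^\beta\le(1-\beta)z_t+\beta\sum_l\mu_l^{\beta-1}a_l .$$

Thus $\sum\mu_l^{\beta-1}a_l\ge z_t$. Since $(1-t)a_l+tb_l=\mu_l$, it follows that $\sum\mu_l^{\beta-1}b_l\le z_t\le z$. Consequently

$$\operatorname{tr}\{(C_t+\delta I)^{\beta-1}C\}\le z\qquad\text{for every }\delta>0.$$

Let first $t\to0$, using norm continuity, and then $\delta\to0$, using monotone convergence. This gives the asserted inequality.

It also shows that $\langle Ce,e\rangle=0$ whenever $C_*e=0$ and $C\in\mathcal C_J$. A small multiple of any real polynomial belongs to $\mathcal U_J$. Such an $e$ is therefore orthogonal to all polynomials, and $e=0$. □

For $k\in\mathbb N^d$ write $\lambda_k=\prod_\alpha\lambda_{k_\alpha}$, $w_k=\prod_\alpha w_{k_\alpha}$ and $e_k=\bigotimes_\alpha e_{k_\alpha}$. For $t>0$ let $\Pi$ be the orthogonal projection onto the span of those $e_k$ with $w_k\le(ze^t)^d$. Define

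$$N=\exp\Big\{d\,\frac{\beta t+\log z}{1-\beta}\Big\},\qquad K(x,y)=(ze^t)^{\frac{d\beta}{2(1-\beta)}}\prod_{\alpha=1}^dL(x_\alpha,y_\alpha).$$

The operator $K$ is positive, and its eigenvalues on the range of $\Pi$ are at least one. Since $\sum_k\lambda_k^\beta=z^d$, we have

$$K\ge\Pi,\qquad\operatorname{tr}K^2=N,\qquad\operatorname{rank}\Pi\le N. \tag{A.4}$$

**Proposition A.2.** *Let $r=\min\{d,\lfloor q/J\rfloor\}$. Every $m\in\mathcal M_q(B)$ satisfies $\|m-\Pi m\|^2\le B^2e^{-tr}$.*

*Proof.* We first show by induction on $p$ that

$$\sum_{k\in\mathbb N^p}w_k\langle g,e_k\rangle^2\le z^p \tag{A.5}$$

whenever $g\in C^{Jp}([0,1]^p)$ and $|D^\nu g|\le\Lambda^{|\nu|}$ for $|\nu|\le Jp$. The case $p=0$ is trivial.

For the induction step take a finite set $F\subset\mathbb N^{p-1}$ and consider the curve

$$u(x)=z^{-(p-1)/2}\big(w_k^{1/2}\langle g(x,\cdot),e_k\rangle\big)_{k\in F}.$$

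For $j\le J$ the induction hypothesis applies to $\Lambda^{-j}\partial_1^jg(x,\cdot)$ and yields $\|u^{(j)}(x)\|\le\Lambda^j$. Thus $u\in\mathcal U_J$. Moreover,

$$\langle C_ue_l,e_l\rangle=z^{-(p-1)}\sum_{k\in F}w_k\langle g,e_l\otimes e_k\rangle^2 .$$

Lemma A.1 now gives (A.5) as $F$ increases to $\mathbb N^{p-1}$.

Let $S$ be a set of $r$ coordinates. Apply (A.5) to $m/B$ with the other coordinates fixed, and then integrate over them. By Parseval's identity,

$$\sum_{k\in\mathbb N^d}\Big(\prod_{\alpha\in S}w_{k_\alpha}\Big)\langle m,e_k\rangle^2\le B^2z^r .$$

Average over all such $S$. The geometric mean of the products is $w_k^{r/d}$, so

$$\sum_kw_k^{r/d}\langle m,e_k\rangle^2\le B^2z^r.$$

Outside the range of $\Pi$ we have $w_k^{r/d}>z^re^{tr}$, which proves the claim. □

### A.3 Proof of the upper bounds in Theorems 3.1 and 3.2

We treat Theorem 3.1 as the case $s=0$. In both theorems, then, $\rho^2=e^{-sd+o(d)}$ and $a>s+R(s)/2$. By Lemma 2.1 we can fix $\beta$, a finite $J>1/(2\beta)$, $t>s$ and $\delta>0$ such that

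$$\sqrt N/n\le e^{-(s+2\delta)d+o(d)} .$$

In Theorem 3.1 we have $r\ge\lfloor d/J\rfloor$. In Theorem 3.2 we have $r=d$ for large $d$. In either case

$$Be^{-tr/2}=o(\rho/d). \tag{A.6}$$

For a U-statistic with a symmetric kernel $h$, based on $n'$ observations $W_i$, we use the standard bound

$$\operatorname{Var}\le\frac4{n'}E\big[E(h(W_1,W_2)\mid W_1)^2\big]+\frac4{n'^2}E\big[h(W_1,W_2)^2\big]. \tag{A.7}$$

Put $V=(4B^2+9)/c$.

*The additive fit.* We use Theorem 11.3 of Györfi, Kohler, Krzyżak and Walk (2002). Suppose that $|m|\le B$ and $\operatorname{Var}(Y\mid X)\le9$. Let $\tilde m$ be the least squares estimator from $n'$ observations over a linear space $\mathcal V$, truncated at $\pm B$. Then, with a universal constant $c_1$,

$$E\int(\tilde m-m)^2f\le c_1\max\{9,B^2\}\frac{(1+\log n')\dim\mathcal V}{n'}+8\inf_{g\in\mathcal V}\int(g-m)^2f .$$

Fix an integer $J'\ge a/(2\delta)$. Let $\mathcal V$ consist of the additive functions whose components are piecewise polynomials of degree less than $J'$ on $\lceil e^{\delta d}\rceil$ equal intervals. Under $H_0$, and for $d$ large, $\mathcal V$ approximates $m$ uniformly within $dB\Lambda^{J'}e^{-\delta J'd}$.

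Let $\mathcal A$ be the $L^2$ closure of the additive members of $\mathcal M_q(B)$. Define $\hat m_0$ as the metric projection of $\tilde m$ onto this closed convex set, and put $\psi=m-\hat m_0$. Metric projections are contractions, so

$$E\|\psi\|^2\le e^{\delta d+o(d)}/n\qquad\text{uniformly under }H_0. \tag{A.8}$$

Whether or not $H_0$ holds, $\hat m_0$ is additive, is bounded by $B$, and satisfies the conclusion of Proposition A.2.

*The test.* Let $T$ be the statistic (2.4) with the product kernel rescaled to $K$. We reject if

$$T>\tau:=\frac{c^5\rho^2}{32d^2}.$$

Given $\hat m_0$, the mean of $T$ is $\Theta=\langle\psi f,K(\psi f)\rangle$. By (A.4) we have $\|K\|\le\sqrt N$, and hence $\|K(\psi f)\|^2\le\sqrt N\,\Theta$. Therefore (A.7) gives

$$\operatorname{Var}(T\mid\hat m_0)\le4b\Theta+4b^2,\qquad b=V\sqrt N/n'=o(\tau). \tag{A.9}$$

Under $H_0$ it follows from (A.8) and (A.9) that

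$$E|T|\le E\Theta+2b\le c^{-2}\sqrt N\,E\|\psi\|^2+2b=o(\tau).$$

The type I error thus tends to zero uniformly.

If $M\ge\rho$, then $\|\psi\|\ge c^{3/2}\rho/(2d)$ by (2.1). Proposition A.2 and (A.6) give $\|\psi-\Pi\psi\|\le c^2\|\psi\|/2$ for large $d$. Hence

$$\|\Pi(\psi f)\|\,\|\psi\|\ge\langle\psi f,\Pi\psi\rangle\ge c\|\psi\|^2-c^{-1}\|\psi\|\,\|\psi-\Pi\psi\|\ge\tfrac c2\|\psi\|^2 .$$

Since $K\ge\Pi$, we obtain $\Theta\ge c^2\|\psi\|^2/4\ge2\tau$. By (A.9) and Chebyshev's inequality, the conditional type II error is at most $16(b/\Theta+b^2/\Theta^2)$. This tends to zero uniformly.

*The estimator.* We follow the construction for weighted quadratic functionals in Laurent (1996). Write $M^2=\langle m,\mathsf Am\rangle$, where $\mathsf A=(I-P_0)^*f(I-P_0)$ and the adjoint refers to Lebesgue measure. This operator is known, and $0\le\mathsf A\le a_0I$ with $a_0=4d^2/c^3$.

The operator $\mathsf A_0=\mathsf A-(I-\Pi)\mathsf A(I-\Pi)$ is self-adjoint, has norm at most $a_0$ and has rank at most $2N$. It therefore has a square integrable kernel. Set

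$$\hat M^2=\frac1{n(n-1)}\sum_{i\ne j}\mathsf A_0(X_i,X_j)\frac{Y_iY_j}{f(X_i)f(X_j)} .$$

Its mean is $\langle m,\mathsf A_0m\rangle$. By Proposition A.2 the absolute bias is at most $a_0B^2e^{-tr}$. Together with (A.7) this gives

$$E(\hat M^2-M^2)^2\le a_0^2\Big\{B^4e^{-2tr}+\frac{4VB^2}n+\frac{8V^2N}{n^2}\Big\}. \tag{A.10}$$

Under the conditions of Theorem 3.2(iii), the right-hand side is $o(e^{-2sd})$. □

### A.4 Proof of the lower bounds in Theorems 3.1 and 3.2

In this section $f\equiv1$ and $\varepsilon$ is standard normal. Fix $0<\theta<1$ and $R'>0$.

For each $d$ let $u_1,\dots,u_d$ be curves with $\|u_\alpha^{(j)}\|\le(\theta\Lambda)^j$ for all $j$. We now write $\lambda_k$ and $e_k$ for the product eigenvalues and eigenfunctions of $C_{u_1}\otimes\dots\otimes C_{u_d}$. Suppose that the numbers $v_k\ge0$, $k\in\{1,\dots,d\}^d$, have sum $S>0$ and satisfy

$$v_k\le A^2\lambda_k,\qquad v_k\le2Se^{-R'd},\qquad A\le2,\qquad A\sqrt{d\log d}=o(B). \tag{A.11}$$

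With independent standard normal variables $\xi_k$, define

$$G=\sum_kv_k^{1/2}\xi_ke_k,\qquad \sigma_0^2(x)=1+\operatorname{Var}G(x).$$

**Proposition A.3.**

*(a) $P(G\in\mathcal M_\infty(B/2))\to1$, and $\sigma_0$ satisfies (A3).*

*(b) $M^2(G)/S\to1$ in probability.*

*(c) Let $m_1$ be any nonrandom function. Consider the law of the sample under $(m,\sigma)=(m_1,\sigma_0)$ and its mixture law under $(m,\sigma)=(m_1+G,1)$. Their total variation distance is at most $nSe^{-R'd/2}$.*

*Proof.* (a) For a single curve $u$, the singular value decomposition gives orthonormal vectors $\phi_l$ with $\lambda_l^{1/2}e_l(x)=\langle u(x),\phi_l\rangle$. Eigenfunctions with positive eigenvalues are thus smooth, and their Taylor series converge to them on $[0,1]$. Bessel's inequality yields $\sum_l\lambda_le_l^{(j)}(x)^2\le(\theta\Lambda)^{2j}$. Taking products,

$$\operatorname{Var}D^\nu G(x)\le A^2(\theta\Lambda)^{2|\nu|}.$$

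In particular $\sigma_0^2\le5$.

Let $W$ be the supremum of $\Lambda^{-|\nu|}|D^\nu G(x)|$ over all $\nu$ and all $x\in\{1/d,2/d,\dots,1\}^d$. Put $y=2\sqrt{d\log d}$. Since $\theta^{-2|\nu|}\ge1+2|\nu|\log(1/\theta)$, the Gaussian tail bound gives

$$P(W>Ay)\le2d^d\sum_\nu\exp\{-y^2\theta^{-2|\nu|}/2\}\le2d^{-d}(1-\theta^{y^2})^{-d}\to0 .$$

Every $x\in Q$ is within $\ell^1$ distance one of a grid point. Taylor expansion about that point shows that $|D^\nu G(x)|\le e^\Lambda W\Lambda^{|\nu|}$. Now (a) follows from (A.11).

(b) We have $M^2(G)=\|G\|^2-\|P_0G\|^2$. The first term has mean $S$ and variance $2\sum v_k^2\le4S^2e^{-R'd}$.

The function $P_0G$ lies in the space spanned by the constants and the first $d$ eigenfunctions in each coordinate. This space consists of additive functions, so $P_0G$ is the orthogonal projection of $G$ onto it. Its dimension is at most $d^2+1$, whence

$$E\|P_0G\|^2\le(d^2+1)\max_kv_k=o(S).$$

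(c) Given the design, both laws are normal with the same mean. The mixture has covariance matrix $\Sigma=I+(\Gamma(X_i,X_j))_{i,j}$, where $\Gamma=\sum_kv_ke_k\otimes e_k$. The other law has as its covariance the diagonal part $D$ of $\Sigma$.

Since $\Sigma\ge I$ and $D\ge I$, the sum of the two conditional Kullback–Leibler divergences is

$$\tfrac12\operatorname{tr}\{(\Sigma-D)D^{-1}(\Sigma-D)\Sigma^{-1}\}\le\tfrac12\sum_{i\ne j}\Gamma(X_i,X_j)^2 .$$

The expectation of the right-hand side is at most $\frac12n^2\sum v_k^2\le n^2S^2e^{-R'd}$. Pinsker's inequality completes the proof. □

If $u\in\mathcal U$, the curve $x\mapsto u(\theta x)$ satisfies the derivative bounds required above. Its kernel converges uniformly to that of $u$ as $\theta\uparrow1$. Its eigenvalues therefore converge, and by (A.2) so does its entropy. If $u$ lies on the unit sphere, so does the new curve.

*Proof of Theorem 3.1(ii).* Choose $R'\in(2a,H)$. By the preceding observation there are $\theta<1$ and a curve $u$ on the unit sphere with $\|u^{(j)}\|\le(\theta\Lambda)^j$ and entropy larger than $R'$. Use this curve in every coordinate. Then $(\lambda_k)$ is a product probability measure on $\mathbb N^d$.

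Consider the set

$$\mathcal J=\{k\in\{1,\dots,d\}^d:\ \lambda_k\le e^{-R'd}\}.$$

By (A.2), the probability that some $k_\alpha$ exceeds $d$ is $O(1/d)$. The law of large numbers therefore shows that the probability $\lambda(\mathcal J)$ tends to one.

Put $v_k=2\rho^2\lambda_k/\lambda(\mathcal J)$ on $\mathcal J$ and $v_k=0$ elsewhere. For large $d$, (A.11) holds with $S=2\rho^2$ and $A=2\rho$. By Proposition A.3, with probability tending to one $G$ is an admissible regression with $M^2(G)>\rho^2$. The distance between the mixture and the null model $(0,\sigma_0)$ is at most $2ne^{-R'd/2}\to0$. Hence $\gamma(\rho)\to1$. □

*Proof of the lower bound in Theorem 3.2(i).* Choose $0<R'<R(s)$ with $a<s+R'/2$. For $u\in\mathcal U$ and a probability vector $p$ with finite support in $\{l:\lambda_l(u)>0\}$, put

$$h(p)=-\sum_lp_l\log p_l,\qquad D(p,u)=\sum_lp_l\log\frac{p_l}{\lambda_l(u)}\ge0 .$$

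Let $\Omega\subset\mathbb R^2$ be the convex hull of all points $(D,h)$ obtained in this way. A constant curve shows that $(0,0)\in\Omega$.

For $\mu=\beta/(1-\beta)$ we have $h-\mu D=(1-\beta)^{-1}\sum_lp_l\log(\lambda_l^\beta/p_l)$. On a given support this is maximized by $p_l\propto\lambda_l^\beta$. Consequently

$$R(s)=\inf_{\mu>0}\Big\{\mu s+\sup_\Omega(h-\mu D)\Big\}. \tag{A.12}$$

We claim that $\Omega$ meets the quadrant $\{D<s,\ h>R'\}$. Otherwise a line separates the two convex sets. It is not vertical, because $(0,0)\in\Omega$ and $s>0$. Thus $h-\mu_0D\le R'-\mu_0s$ on $\Omega$ for some $\mu_0\ge0$. Since $D\ge0$, (A.12) then gives $R(s)\le R'+(\mu-\mu_0)s$ for all $\mu>\mu_0$. This contradicts $R'<R(s)$.

Hence there are finitely many pairs $(p^i,u^i)$ and positive weights $\omega_i$, summing to one, such that

$$\bar D=\sum_i\omega_iD(p^i,u^i)<s,\qquad\bar h=\sum_i\omega_ih(p^i)>R' .$$

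Both inequalities persist when every $u^i$ is replaced by $u^i(\theta\,\cdot)$ with $\theta$ close to one. We make this replacement.

Divide the coordinates into blocks of sizes $\omega_id+O(1)$, and use $u^i$ in block $i$. In that block prescribe, for each $l$ in the support of $p^i$, a count $\omega_ip^i_ld+O(1)$, so that the counts add up to the block size. Let $\mathcal J$ be the set of all $k$ with these counts. By Stirling's formula,

$$|\mathcal J|=e^{\bar hd+o(d)},\qquad\lambda_k=e^{-(\bar h+\bar D)d+o(d)}\quad(k\in\mathcal J).$$

Put $v_k=3\eta/|\mathcal J|$ on $\mathcal J$ and $v_k=0$ elsewhere. For large $d$, (A.11) holds with $S=3\eta$ and $A^2=e^{-(s-\bar D)d+o(d)}$. Since $nSe^{-R'd/2}\to0$, Proposition A.3 with $m_1=0$ gives $\gamma(\rho)\to1$. □

*Proof of Theorem 3.2(ii).* Let $m_1(x)=\frac12\cos\Lambda(x_1+x_2)$. This function belongs to $\mathcal M_\infty(B/2)$, and $c_0=M^2(m_1)>0$ does not depend on $d$.

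If $a<2s$, compare $m_1$ with $(1+2\eta/c_0)m_1$, both with $\sigma=1$. The two values of $M^2$ differ by at least $4\eta$, and the Kullback–Leibler divergence is $O(n\eta^2)\to0$.

If $2s\le a<s+R(s)/2$, use the field $G$ of the preceding proof. Here necessarily $R'>2s$. We have

$$M^2(m_1+G)=c_0+M^2(G)+2\langle m_1-P_0m_1,G\rangle .$$

The inner product is centered, with variance at most $\max_kv_k=o(\eta^2)$. With probability tending to one, therefore, $m_1+G$ is admissible and $M^2(m_1+G)>c_0+2\eta$. By Proposition A.3(c), the distance between the mixture and the model $(m_1,\sigma_0)$ tends to zero.

In both cases no number is within $\eta$ of both values of $M^2$. The two error probabilities of any estimator thus add up to at least $1-o(1)$. □

### A.5 Proof of Corollary 3.3

If $0<a<2s_*$, then $a<s+R(s)/2$ at $s=a/2$. By continuity this also holds for some $s\in(0,a/2)$. Theorem 3.2(ii) gives (i) for any $\delta<1/2-s/a$.

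If $a\ge2s_*$, then $R(a/2)\le a$. Hence $a>\max\{2s,s+R(s)/2\}$ for every $s<a/2$, and Theorem 3.2(iii) applies.

For arbitrary $q\ge d$, use (A.10) with $J=2$, $\beta=1/3$ and $t=a$. Then $r\ge\lfloor d/2\rfloor$ and

$$d^{-1}\log N=\tfrac a2+\tfrac32\log Z_2(1/3)\le a.$$

The mean squared error is therefore at most $e^{o(d)}/n$. Since $Z_2(1/3)>1$ by (A.3), we have $a>0$, and the claim follows. □

### A.6 Proof of Lemma 3.5

The curve $u(t)=(\cos\Lambda\omega t,\sin\Lambda\omega t)_{0\le\omega\le1}$ in $L^2([0,1];\mathbb R^2)$ belongs to $\mathcal U$ and lies on the unit sphere. Its kernel is $\sin\{\Lambda(x-y)\}/\{\Lambda(x-y)\}$, whose Fourier transform is bounded by $\pi/\Lambda$. All eigenvalues are thus at most $\pi/\Lambda$, and $H\ge\log(\Lambda/\pi)$.

For the converse we use a theorem of Kolmogorov (1936). For fixed $j$, the $N$-width of $\{g:\|g^{(j)}\|\le1\}$ in $L^2[0,1]$ is $(\pi N)^{-j}(1+o(1))$ as $N\to\infty$.

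Fix $j\ge2$ and $\delta>0$, and let $N=\lceil(1+\delta)\Lambda/\pi\rceil$. Apply the theorem to each coordinate of $u\in\mathcal U$. For large $\Lambda$, (A.1) gives

$$\sum_{l>iN}\lambda_l(u)\le2\{(1+\delta)i\}^{-2j}\qquad(i\ge1).$$

The Cauchy–Schwarz inequality on blocks of length $N$ now yields $Z(1/2)\le\sqrt N\{1+3(1+\delta)^{-j}\}$. We have $H=R(0)\le2\log Z(1/2)$. Letting $\Lambda\to\infty$, then $j\to\infty$ and then $\delta\to0$ proves the limit.

Now let $\Lambda=1$. Interpolate $u$ at the zeros of the $j$th Legendre polynomial on $[0,1]$. The monic version of this polynomial has squared norm $(j!)^4/\{(2j)!(2j+1)!\}$, so (A.1) gives

$$\sum_{l>j}\lambda_l(u)\le\tau_j=\frac{(j!)^2}{(2j)!\,(2j+1)!},\qquad(\tau_0,\tau_1,\tau_2,\tau_3,\dots)=\big(1,\tfrac1{12},\tfrac1{720},\tfrac1{100800},\dots\big). \tag{A.13}$$

The circle (A.3) has eigenvalues $0.92073\ldots$ and $0.07926\ldots$. Their entropy exceeds $0.2769$.

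Any $u\in\mathcal U$ on the unit sphere has speed at most one, so $\langle u(x),u(y)\rangle\ge\cos(x-y)$. Testing with the positive function $\cos(x-\frac12)$ gives $\lambda_1(u)\ge(1+\sin1)/2$. Let $p$ be the decreasing probability vector whose tail sums are $1,\ (1-\sin1)/2,\ \tau_2,\ \tau_3,\dots$. These dominate the tail sums of $\lambda(u)$, and hence

$$-\sum_l\lambda_l\log\lambda_l\le-\sum_l\lambda_l\log p_l\le-\sum_lp_l\log p_l<0.2841 .$$

Thus $0.2769<H<0.2841$, which gives the bounds for $e^{H/2}$.

For the circle and $p=(0.632,0.368)$ we have $h(p)=0.6578\ldots$ and $D(p,u)=0.3271\ldots<h(p)/2$. By (A.12), $R(h(p)/2)\ge h(p)$. Hence $e^{2s_*}\ge e^{h(p)}>1.93$.

Finally, the choice $\beta=1/3$ in (2.2) gives $2s_*\le s_*/2+\frac32\log Z(1/3)$, that is, $e^{2s_*}\le Z(1/3)^2$. By (A.13), $Z(1/3)\le\sum_{j\ge0}\tau_j^{1/3}<1.574$. Therefore $e^{2s_*}<2.48$. □
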